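# Modes of Instability When the Closest Failure Has Several Unstable Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vulnerability to a disturbance is often measured by the smallest parameter change that prevents recovery. It is then explained by the unstable eigenvector of the equilibrium point that attracts the resulting trajectory. This presumes a single unstable eigenvalue, which has been regarded as generic because the other equilibria control a negligible part of the recovery boundary. This paper shows that closest points need not avoid that part. Consider a smooth system and a piece of its recovery boundary controlled by a hyperbolic equilibrium with $k\ge2$ unstable eigenvalues. Under transversality and simple-eigenvalue assumptions, the nominal values whose closest failure lies on this piece have local density $0$, $1/2$ or $1$, and we give an exact criterion for each case. Density $1/2$ occurs when the failing parameter values form a cusp pointing into the recovery region. The mode of instability is then the slowest unstable eigenvector, and every orbit of the unstable manifold that leaves along faster modes recovers. Jacobian averaging still computes this mode if the boundary is approached along the shortest segment. For every $k\ge2$ we construct a lossless power network, with one sufficiently large machine, in which such a cusp occurs and survives all small perturbations of the model.

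## I. Introduction

An operator who learns that a system is close to failing after a disturbance would like to know how it would fail. Wang and Fisher [1] answer this in two steps. They find the parameter value closest to the nominal one at which recovery is lost, and then identify the unstable eigenvector of the controlling unstable equilibrium point (CUEP) that attracts the corresponding trajectory. Their method obtains this mode of instability by averaging Jacobians along nearby trajectories.

The mode is defined in [1] only for a CUEP of type one, meaning that it has one unstable eigenvalue. This is Assumption 2 of [1], and the remark after it describes it as generic, with reference to [2, Lemma 3]. Several results make that plausible. Under standard hypotheses the region of attraction boundary is a union of stable manifolds [3], [4], and those of higher type have lower dimension. When the boundary is a topological manifold, the type-one pieces are dense in it [6]. The boundary point of least energy function value is generically a type-one equilibrium [5]. The same picture appears in work on minimal fatal shocks and minimal seeds [7], [8]. In particular, Leclercq and King [8] observe that the closest point may belong to an unexpected stable manifold, but the alternatives they consider also have one unstable direction.

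However, the closest point of a set is not a typical point of it. This paper asks whether the closest failure can robustly be controlled by an equilibrium of higher type, and what the mode of instability is when that happens.

The answer depends on which orbits of the unstable manifold fail to recover. The strong unstable manifold divides the unstable manifold into two halves when the slowest unstable eigenvalue is real and simple. Suppose that failure occurs, but only inside one half. We show that the failing parameter values then form a cusp, and that its edge is the closest failure for half of all nearby nominal values. Under a transversality assumption we prove a converse. The only other way for the equilibrium to control a set of positive measure is for its whole punctured unstable manifold to recover. We also extend Jacobian averaging to the cusp, compute its volume exponent when the failing set has interior, and realize it in swing equations for every type.

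Thus the type-one assumption cannot be justified by genericity, either of the nominal value or of the vector field. The theorems of [1] retain it as a hypothesis and are not contradicted.

Some ingredients are familiar. Tangency to the slowest eigendirection is classical [11]. Podvigina and Ashwin [10] studied cusp-shaped basins and their volume exponents, and Lebovitz [9] observed thin tongues of non-recovery numerically. The contributions here are the criterion for closest points, its consequence for the mode of instability, and the network construction.

Section II fixes notation, and Section III states the results. Section IV gives two examples, Section V contains the proofs, and Section VI concludes.

## II. Background

Let $J\subset\mathbb R^m$ be open, and consider

$$\dot x=f(x,p),\qquad x(0)=x_0(p),\qquad x\in\mathbb R^n,\ p\in J,\tag{1}$$

where $f$ and $x_0$ are $C^\infty$. Let $x^s(p)$ be a smooth family of hyperbolic stable equilibrium points (SEPs). A pair $(x,p)$ *recovers* if the solution from $x$ converges to $x^s(p)$. Otherwise it *fails*, which includes escape in finite time. The recovering pairs form an open set.

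The *recovery region* $R$ consists of those $p$ for which $(x_0(p),p)$ recovers, and $Z=J\setminus R$. A point $p^*\in\partial R$ is a *closest boundary value* to $p_0\in R$ if the open ball about $p_0$ of radius $|p^*-p_0|$ lies in $R$ and its closure lies in $J$. An equilibrium *controls* $p^*$ if it attracts $x_0(p^*)$. Its *type* is its number of unstable eigenvalues. The *density* of a set at a point is the limiting fraction of a small ball about that point which the set occupies.

For $p\in R$, let $t(p)$ be the supremum of the times at which the Jacobian along the solution $x(t)$ of (1) is unstable. The averaged Jacobian of [1] is

$$F(p)=\frac1{t(p)}\int_0^{t(p)}\frac{\partial f}{\partial x}(x(t),p)\,dt .$$

Let $x^u$ be a hyperbolic equilibrium with unstable manifold $W^u$, and let $\lambda>0$ be the smallest real part of its unstable eigenvalues. The eigenvalues with real part $\lambda$ are called *slowest*. The *strong unstable manifold* $W^{uu}\subset W^u$ is the invariant manifold tangent to the remaining unstable generalized eigenspaces.

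**Proposition 1** [11, Ch. 2]. *In backward time, orbits in $W^{uu}$ approach $x^u$ at every exponential rate below the next real part after $\lambda$. All other orbits in $W^u$ approach tangentially to the slowest eigenspace. If that space is a line spanned by $v$, then $W^{uu}$ separates $W^u$ into halves $W_+$ and $W_-$, whose orbits approach from the directions $+v$ and $-v$.*

## III. Main Results

### A. Equilibria That Control Closest Boundary Values

Fix $p^*\in\partial R$.

**Assumption 1.** *The value $p^*$ is controlled by a hyperbolic equilibrium $x^u=x^u(p^*)$ of type $k\ge2$. At $p^*$, the graph of $x_0$ is transverse to $\{(x,p):x\in W^s(x^u(p))\}$.*

The transversal intersection gives a submanifold $\Sigma\subset Z$ of codimension $k$ through $p^*$, all of whose points are controlled by $x^u(p)$. For $p$ near $p^*$, let $\pi(p)$ be the nearest point of $\Sigma$. For $p\notin\Sigma$, put

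$$\nu(p)=\frac{p-\pi(p)}{|p-\pi(p)|}.$$

Let $\mathcal P$ be the set of all $p_0\in R$ that have a closest boundary value in $\Sigma$, and let $A=\frac{\partial f}{\partial x}(x^u,p^*)$.

**Assumption 2.** *The slowest unstable eigenvalues of $A$ consist of one simple real eigenvalue (the real case) or one simple conjugate pair (the complex case).*

Let $Z^u$ be the set of points of $W^u\setminus\{x^u\}$ that fail at $p^*$. We call $x^u$ **one-sided** if the real case holds and, for a suitable sign of the unit slowest eigenvector $v$,

$$\emptyset\ne Z^u\subset W_+ .$$

A point $\bar x\in Z^u$ is *regular* if $(\bar x,p^*)$ lies on a $C^1$ submanifold of failing pairs that is transverse there to $W^u\times\{p^*\}$. If $\bar x\in W^{uu}$, we also require transversality to $W^{uu}\times\{p^*\}$. An interior point of the set of failing pairs is always regular.

**Assumption 3.** *Every point of $Z^u$ is regular.*

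*Remark 1.* In the setting of [1, Proposition 1], a failing pair is either an interior point or lies on the stable manifold of a critical element in the boundary. Those manifolds are transverse to $W^u$. Assumption 3 therefore adds only their transversality to $W^{uu}$.

Theorem 1 determines when $\Sigma$ supplies the closest boundary value for a nonnegligible set of nominal values.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and take $\Sigma$ sufficiently small.*

*(a) If $Z^u=\emptyset$, then $Z$ coincides with $\Sigma$ near $p^*$, and $\mathcal P$ has density $1$ at $p^*$.*

*(b) If $x^u$ is one-sided, there is a unit vector $w$, normal to $\Sigma$ at $p^*$, with the following properties.*

- *(i) $\nu(p)\to w$ as $p\to p^*$ within $Z\setminus\Sigma$.*
- *(ii) For each $\eta>0$, every $p_0\notin\Sigma$ sufficiently near $p^*$ with $\nu(p_0)\cdot w\le-\eta$ lies in $R$, and $\pi(p_0)$ is its unique closest boundary value.*
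- *(iii) If $p^*$ is the unique closest boundary value to some $p_0\in R$, at any distance, and $(p_0-p^*)\cdot w<0$, then $p_0$ is an interior point of $\mathcal P$.*
- *(iv) If $Z^u$ contains a regular point, then $\mathcal P$ has density exactly $1/2$ at $p^*$.*

*(c) If neither case applies and Assumption 3 holds, then $\mathcal P$ has measure zero.*

**Corollary 1.** *Suppose Assumptions 1–3 hold at every boundary value controlled by an equilibrium of type at least two. Then, for almost every $p_0\in R$, each such boundary value that is closest to $p_0$ falls under (a) or (b).*

### B. Obtaining the Mode of Instability

In case (a) no orbit leaving $x^u$ fails, so there is no mode to identify. In case (b) every failing orbit of $W^u$ leaves along $+v$, whereas every orbit that leaves along faster modes recovers. We therefore define the *mode of instability* to be $v$. Theorem 2 shows that Jacobian averaging finds it.

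**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $x^u$ is one-sided, and $Z^u$ contains a regular point. Let $p^*$ be a closest boundary value to $p_0$. Then $F(p)\to A$ as $p\to p^*$ along the segment from $p_0$. Near the end of the segment, $F(p)$ has exactly $k$ unstable eigenvalues. The one with smallest real part is real and simple and converges to $\lambda$. Its unit eigenvector converges to $v$ up to sign.*

Selecting the dominant eigenvector of $F(p)$ would thus identify a harmless direction. Theorem 3 shows that the dangerous set is also difficult to find by sampling.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $x^u$ is one-sided, and some $\bar x\in Z^u$ gives an interior point $(\bar x,p^*)$ of the set of failing pairs. Let $\lambda_1,\dots,\lambda_k$ be the unstable eigenvalues of $A$. Then, as $\rho\to0$,*

$$\frac{\operatorname{vol}(Z\cap B_\rho(p^*))}{\operatorname{vol}B_\rho(p^*)}=\rho^{\kappa+o(1)},\qquad \kappa=\sum_{i=1}^k\Big(\frac{\operatorname{Re}\lambda_i}{\lambda}-1\Big)>0 .$$

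### C. Occurrence in Power Networks

Consider machines connected to one another and to an infinite bus of angle $\delta_0=0$:

$$M_i\ddot\delta_i+D_i\dot\delta_i=-\sum_jK_{ij}\sin(\delta_i-\delta_j),\qquad K_{ij}=K_{ji}\ge0.\tag{2}$$

The desired SEP is the origin. Angles are real numbers, so a pole slip counts as failure.

**Theorem 4.** *For every $k\ge2$ there is a connected network, with one designated machine, that has the following property. Choose any positive inertias and dampings, and multiply those of the designated machine by a sufficiently large common factor. Then (2) has a one-sided hyperbolic equilibrium of type $k$, and $Z^u$ contains an interior point of the failing set. The same holds for every smooth vector field sufficiently $C^1$-close to (2).*

*Remark 2.* With $x_0(p)=p$, Assumption 1 holds at every point of $W^s(x^u)$, so Theorems 1(b), 2 and 3 apply. The allowed perturbations include small power injections, line losses and additional weak lines.

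## IV. Examples

### A. A Polynomial System

Let $x=(y,z)\in\mathbb R\times\mathbb R^{k-1}$, let $x_0(p)=p$, and consider

$$\dot y=-y+y^2-3|z|^2,\qquad \dot z_j=-z_j+3yz_j-z_j^3 .\tag{3}$$

The origin is an SEP. The point $x^u=(1,0)$ is a source with eigenvalues $1,2,\dots,2$ and slowest eigenvector $v=(1,0)$. The half-space $y\le1$ is forward invariant, and

$$\tfrac12\tfrac{d}{dt}|x|^2=-y^2(1-y)-|z|^2-\textstyle\sum_jz_j^4 .$$

Hence every point of this half-space except $x^u$ recovers.

A failing orbit in $W^u\setminus\{x^u\}$ therefore has $H:=y-1>0$ at all times. Since $\dot H\le H+H^2$, it cannot approach $x^u$ in backward time at a rate exceeding $1$, so it lies in $W_+$. The open set $\{y>9k,\ z_j^2<3y\text{ for all }j\}$ is forward invariant and fails, and the orbit $\{y>1,\ z=0\}$ enters it. Thus $x^u$ is one-sided, with $w=v$ and $\kappa=k-1$.

The source is the unique boundary point closest to the SEP. By Theorem 1(b)(iii), it is also the closest boundary value for every nominal value near the SEP. The averaged Jacobian tends to $\operatorname{diag}(1,2,\dots,2)$. Its dominant eigenvectors are the $z$-directions, yet every nonzero displacement from $x^u$ in those directions recovers.

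For $k=2$, one can alter (3) far from the origin so that the ray $\{y>1,\ z=0\}$ leads to a second SEP and the field points radially inward near infinity. A small perturbation is then Morse–Smale [16], and it remains one-sided by the last step in the proof of Theorem 4. So the usual finiteness, hyperbolicity and transversality hypotheses do not exclude the phenomenon.

### B. The Network of Theorem 4

A *corridor of stiffness $c$* is a path of $L$ lines, each of strength $cL$, with a machine at every intermediate node. For large $L$ it acts as a linear spring.

Let $y$ be the angle of the designated machine. Connect it to the infinite bus by a line of strength $1$ and by a corridor of stiffness $\sigma$. Then add $k-1$ identical cells. Each cell has two machines, with angles $\theta$ and $\theta'$, and the following connections.

| Endpoints | Connection |
|---|---|
| bus and $\theta$ | corridor of stiffness $\epsilon$ |
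| $\theta$ and $\theta'$ | corridor of stiffness $\epsilon/2$ |
| $\theta'$ and $y$ | corridor of stiffness $\epsilon$ |
| bus and $\theta'$ | line of strength $3\epsilon/2$ |
| $\theta$ and $y$ | line of strength $3\epsilon/2$ |

The constants $\epsilon$, $\sigma$ and $L$ are chosen in Lemma 3. At the CUEP each cell can buckle, which contributes one fast unstable mode. Buckling in either direction pulls the designated machine back toward synchronism. Only the slow motion of that machine can therefore cause failure.

## V. Proofs

### A. Local Estimates

Choose smooth parameter-dependent coordinates $(s,u)$, centered at $x^u(p)$, that straighten the local stable and unstable manifolds. Then

$$\dot s=A_s(s,u,p)s,\qquad \dot u=A_u(s,u,p)u .$$

Write $u=(a,b)$, where $a$ is the slowest component. Choose bases so that $A_u(0,0,p^*)=\operatorname{diag}(A_1,A_2)$, with $b^\top A_2b\ge(\lambda+\gamma)|b|^2$ for some $\gamma>0$. In the real case, $A_1=\lambda$ and $v$ points toward $a>0$. In the complex case, $A_1$ is multiplication by $\lambda+i\beta$ with $\beta\ne0$.

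We work in a box $\mathcal B=\{|s|,|u|\le r\}$, with $r$ and $|p-p^*|$ small. In adapted norms, $|s|$ decays and $|u|$ grows exponentially in $\mathcal B$. The Jacobian is unstable throughout $\mathcal B$. Moreover $\|A_u-A_u(0,0,p^*)\|\le\varepsilon$, where $\varepsilon$ is small compared with $\lambda$, $\gamma$ and, if present, $|\beta|$.

Let $\mathcal C=\{u\ne0:|b|\le|a|\}$. In the real case, let $\mathcal C_\pm$ be its halves with $\pm a>0$. Then

$$\Big|\tfrac d{dt}\log|a|-\lambda\Big|\le2\varepsilon\ \text{ if }|b|\le|a|,\qquad \tfrac d{dt}\log|b|\ge\lambda+\gamma-2\varepsilon\ \text{ if }|b|\ge|a|.\tag{4}$$

In particular, $\mathcal C$, $\mathcal C_\pm$ and their interiors are backward invariant while the orbit remains in $\mathcal B$.

After a fixed time shift, the initial condition is $(s_0(p),u_0(p))\in\operatorname{int}\mathcal B$. By Assumption 1, $u_0$ is a submersion near $p^*$, and $\Sigma=u_0^{-1}(0)$. For $p\notin\Sigma$, the trajectory leaves $\mathcal B$ through $|u|=r$ at a time $\tau(p)$. As $p\to p^*$, we have $\tau(p)\to\infty$, and the exit points accumulate only on the sphere $\{s=0,\ |u|=r\}\subset W^u$.

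For $q\in\Sigma$, consider the following linear equation along the trajectory of $q$:

$$\dot u=A_u(s(t),0,q)u.\tag{5}$$

Exponential dichotomies persist under small bounded perturbations of the coefficients [13, Lecture 4]. Hence the solutions of (5) that are $o(e^{(\lambda+\gamma/2)t})$ have initial values in a subspace $S(q)$ of dimension $\dim a$. By (4), the nonzero ones are exactly the solutions that remain in $\mathcal C$. Thus $S(q)$ is a graph over the $a$-space. It is continuous in $q$, because remaining in the cone is a closed condition and the dimension is constant.

In the real case, let $w(q)$ be the unit normal to $\Sigma$ satisfying $Du_0(q)w(q)\in S(q)\cap\mathcal C_+$. This is continuous in $q$, and we set $w=w(p^*)$.

We also need the inclination lemma with parameters. Prescribe $p$, $s(0)$ and $u(t)$, with the last two of norm at most $r$. There is a unique solution in $\mathcal B$ on $[0,t]$ with these data. Its values $u(0)$ and $s(t)$, and their first derivatives with respect to the data, are exponentially small in $t$ [11, Ch. 2], [12]. Solving $u(0)=u_0(p)$ by the implicit function theorem gives the following statement.

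**(I)** *Let $q\in\Sigma$ be near $p^*$, and let $t$ be large. Let $\mathcal D_t(q)$ consist of the nearby values $p$ in the normal slice to $\Sigma$ at $q$ whose trajectories stay in $\mathcal B$ on $[0,t]$. Then $p\mapsto u(t)$ maps $\mathcal D_t(q)$ diffeomorphically onto $\{|u|\le r\}$. As functions of $u(t)$, both $s(t)$ and $p-q$ tend to zero in $C^1$ as $t\to\infty$, uniformly in $q$.*

**Lemma 1.** *Suppose $x^u$ is one-sided. Let $p_j\to p^*$, with $p_j\notin\Sigma$ and $\nu(p_j)\to\nu_\infty\ne w$. Then every accumulation point of the exit points recovers at $p^*$. In particular, $p_j\in R$ for large $j$.*

*Proof.* The directions of $u_0(p_j)$ converge to that of $Du_0(p^*)\nu_\infty$, which is not in $S(p^*)\cap\mathcal C_+$. The corresponding solution of (5) is therefore outside $\mathcal C_+$ at some time $t_1\ge0$.

The functions $u_j(t)/|u_j(0)|$ solve linear equations whose coefficients converge on $[0,t_1]$ to those of (5). So $u_j(t_1)\notin\mathcal C_+$ for large $j$, and $u_j$ stays outside $\mathcal C_+$ until it exits $\mathcal B$. The backward orbit of a limit of exit points thus never enters $\operatorname{int}\mathcal C_+$. By Proposition 1 this limit is not in $W_+$, so it recovers. Recovery is an open condition. ∎

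**Lemma 2.** *Let $\bar x\in Z^u\setminus W^{uu}$ be regular. For every $q\in\Sigma$ near $p^*$, there are failing values $p_t\ne q$ in the normal slice at $q$ with $p_t\to q$ as $t\to\infty$. In the real case, if $\bar x\in W_\pm$, then $\nu(p_t)\to\pm w(q)$. In the complex case, every unit normal in $Du_0(q)^{-1}S(q)$ is an accumulation point of $\nu(p_t)$.*

*Proof.* Flow $\bar x$ backward until it lies in the interiors of $\mathcal B$ and $\mathcal C$. In the real case it then lies in the appropriate $\mathcal C_\pm$. Let $\mathcal M$ be the manifold of failing pairs given by regularity. Choose a small disk in $W^u\times\{p^*\}$, of dimension complementary to $\mathcal M$, that meets $\mathcal M$ transversally at $(\bar x,p^*)$ only.

By (I), the corresponding disk in the time-$t$ image of $\mathcal D_t(q)$ also meets $\mathcal M$ in a single point. That point depends continuously on $t$ and converges to a point in the interior of the same cone. Let $p_t$ be its parameter value. Then $p_t$ fails, $p_t\to q$, and its trajectory lies in the cone throughout $[0,t]$.

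Passing to the limit on bounded time intervals shows that every limiting direction of $u_0(p_t)$ belongs to $S(q)$. This proves the real case.

In the complex case, $|\frac d{dt}\arg a-\beta|\le2\varepsilon$ in $\mathcal C$. The final argument of $a$ converges as $t\to\infty$, while the accumulated rotation diverges. The initial argument is continuous in $t$, so it takes every value modulo $2\pi$ at arbitrarily large $t$. Since $S(q)$ is a graph over the $a$-space, every direction in it occurs as a limit. ∎

### B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Suppose $q\in\Sigma$ is a closest boundary value to $p_0$. Since $\Sigma\subset Z$, the vector $p_0-q$ is normal to $\Sigma$. For the values $p_t$ of Lemma 2 we also have $|p_0-p_t|\ge|p_0-q|$. Therefore

$$(p_0-q)\cdot\nu_\infty\le0\quad\text{for every accumulation point }\nu_\infty\text{ of }\nu(p_t).\tag{6}$$

(a) The whole compact exit sphere recovers. Hence so does every $p\notin\Sigma$ near $p^*$, and its closest boundary value is $\pi(p)$.

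(b) Part (i) follows from Lemma 1 and compactness of the unit sphere. Lemma 1 also gives the assertion $p_0\in R$ in (ii).

If the remaining assertion of (ii), or (iii), were false, there would be nominal values $p_j$ with closest failing values $q_j\notin\Sigma$ and $q_j\to p^*$. Expanding $|p_j-q_j|^2\le|p_j-\pi(q_j)|^2$ gives

$$(p_j-\pi(q_j))\cdot\nu(q_j)>0,\tag{7}$$

and $\nu(q_j)\to w$ by (i). In the setting of (iii) we have $p_j\to p_0$, so (7) contradicts $(p_0-p^*)\cdot w<0$.

In the setting of (ii), put $d_j=|p_j-\pi(p_j)|\to0$. Then $|q_j-p_j|\le d_j$, so $|\pi(p_j)-\pi(q_j)|=O(d_j)$. A chord of $\Sigma$ of this length has normal component $O(d_j^2)$. The left side of (7) therefore equals

$$d_j\,\nu(p_j)\cdot\nu(q_j)+O(d_j^2),$$

which is negative for large $j$. This proves (ii) and (iii).

Letting $\eta\to0$ in (ii) shows that the lower density of $\mathcal P$ is at least $1/2$. If a regular point exists, Lemma 2 and (6) give $\nu(p_0)\cdot w(\pi(p_0))\le0$ for all $p_0\in\mathcal P$ near $p^*$. Since $w(\cdot)$ is continuous, the upper density is at most $1/2$. This proves (iv).

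(c) Suppose first that $Z^u$ meets $W^{uu}$. By regularity, $Z^u$ then contains a submanifold transverse to $W^{uu}$ within $W^u$. That submanifold has points off $W^{uu}$, and in the real case it has points on both sides.

Consequently, under the hypotheses of (c), $Z^u$ meets both $W_+$ and $W_-$ in the real case, and it meets $W^u\setminus W^{uu}$ in the complex case. Lemma 2 then supplies two opposite limiting directions at every $q\in\Sigma$. By (6), $p_0-q$ lies in a proper subspace of the normal space at $q$.

The admissible pairs $(q,p_0-q)$ thus form a Borel subset of the $m$-dimensional normal bundle with null fibers. This set is null by Fubini's theorem. Its image $\mathcal P$ under the smooth map $(q,\zeta)\mapsto q+\zeta$ is also null. ∎

*Proof of Corollary 1.* Countably many boxes cover the hyperbolic equilibria of the family, and the time shift can be taken to be an integer. For each box and shift, the Lindelöf property covers the boundary values falling under (c) by countably many of the manifolds $\Sigma$ in Theorem 1(c). The union of the corresponding sets $\mathcal P$ is null. ∎

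### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Near the end of the segment, $\pi(p)=p^*$ and $\nu(p)$ is constant. By (6), this constant differs from $w$. Lemma 1 shows that the exit points accumulate on a compact set of recovering pairs.

There is therefore a fixed $T$ such that, from time $\tau(p)+T$ onward, each trajectory stays in a neighborhood of the SEP in which the Jacobian is stable. The intervening pieces lie in a fixed compact set. Hence $t(p)=\tau(p)+O(1)\to\infty$.

The exponential bounds on $s$ and $u$ show that $\int_0^{\tau(p)}(|s|+|u|)\,dt$ is bounded. Thus

$$\|F(p)-A\|=O\big(1/\tau(p)+|p-p^*|\big)\to0 .$$

The spectral statements follow because $A$ is hyperbolic and $\lambda$ is real, simple and separated in real part from the other eigenvalues. ∎

*Proof of Theorem 3.* We estimate the failing volume in each normal slice, uniformly for $q\in\Sigma$ with $|q-p^*|=O(\rho)$. Put $\Lambda=\sum_i\operatorname{Re}\lambda_i$.

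Let $X(t)$ be the derivative of $u(t)$ with respect to $p$ in the slice. After a fixed initial time, (I) bounds the variations of $s$ and $p$ by that of $u$. Hence

$$\dot X=\big[A_u(0,0,p^*)+O(|s|+|u|+|p-p^*|)\big]X .$$

Liouville's formula gives, uniformly on $\mathcal D_t(q)$ as $t\to\infty$ and $\rho\to0$,

$$|\det X(t)|=e^{(\Lambda+o(1))t}.\tag{8}$$

Similarly, a trajectory that stays in $\mathcal C$ on $[0,t]$ satisfies

$$|u(t)|/|u(0)|=e^{(\lambda+o(1))t}.\tag{9}$$

For the upper bound, the failing points of the exit sphere form a compact subset of $W_+$. A fixed backward time $T$ carries them into $\operatorname{int}\mathcal C_+$. So the trajectory of each failing $p\notin\Sigma$ near $p^*$ lies in $\mathcal C_+$ on $[0,\tau(p)-T]$. If $|p-p^*|<\rho$, then (9) gives

$$\tau(p)\ge(1-o(1))\lambda^{-1}\log(1/\rho).$$

By (I) and (8), such values occupy volume at most $\rho^{\Lambda/\lambda-o(1)}$ in the slice.

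For the lower bound, take a fixed open set of failing pairs about a point of $Z^u$ in the interiors of $\mathcal B$ and $\mathcal C_+$. Fix $\eta>0$ and put $t=(1+\eta)\lambda^{-1}\log(1/\rho)$. By (I), the time-$t$ image of the slice crosses this set over a fixed open set of $u$-values. By (9), the preimage lies within $o(\rho)$ of $q$. By (8), it has volume $\rho^{(1+\eta)\Lambda/\lambda+o(1)}$.

Integrating over $q$ contributes a factor comparable to $\rho^{m-k}$. Letting $\eta\to0$ gives the exponent $m-k+\Lambda/\lambda=m+\kappa$. ∎

### D. Proof of Theorem 4

We first choose the network so that its potential has the required shape. We then construct a barrier that forces half of $W^u$ to recover.

Write $\delta=(y,z)$, where $z$ collects all angles except that of the designated machine. Put

$$U(\delta)=\sum_{i<j}K_{ij}\big(1-\cos(\delta_i-\delta_j)\big),\qquad g=U_z .$$

The function $U$ is even, and the origin is a nondegenerate minimum.

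**Lemma 3.** *The constants in Section IV-B can be chosen so that there are a level $E_0$, a compact symmetric union $\Omega$ of components of $\{U\le E_0\}$ containing $0$, and a critical point $\delta^*=(y^*,z^*)\in\Omega$, with $y^*>0$ and $U(\delta^*)<E_0$, that have the following properties.*

*(U1) On $\Omega\cap\{g=0,\ 0\le y\le y^*\}$, we have $U_y>0$ except at $0$ and $\delta^*$.*

*(U2) The point $\delta^*$ is interior to a compact arc $(y,z(y))$ of zeros of $g$ in $\operatorname{int}\Omega$. Along this arc, $U_{zz}$ is nonsingular with $k-1$ negative eigenvalues, and $\Phi(y)=U_y(y,z(y))$ satisfies $\Phi'<0$.*

*(U3) At the right end of the arc, $U<\min\{U(\delta):\delta\in\Omega,\ y=y^*\}$.*

*Proof.* First replace each corridor by a spring of energy $c\Delta^2/2$, where $\Delta$ is the angle across it. In each cell put $\theta'=\psi+\xi$ and $y-\theta=\psi-\xi$. The potential becomes

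$$\hat U=V(y)+\epsilon\sum_{j=1}^{k-1}G(y,\psi_j,\xi_j),\qquad V(y)=\tfrac12\sigma y^2+1-\cos y,$$

$$G=2\big(\psi-\tfrac34y\big)^2+\tfrac18y^2+\xi^2+3(1-\cos\psi\cos\xi)\ge0 .$$

Its relevant derivatives are

$$G_\psi=4\psi-3y+3\sin\psi\cos\xi,\qquad G_\xi=2\xi+3\cos\psi\sin\xi,\qquad G_y=\tfrac52y-3\psi .$$

Call $(\psi,\xi)$ *stationary* if $G_\psi=G_\xi=0$. Stationary points satisfy $|\xi|\le3/2$ and $|\psi-3y/4|\le3/4$. Since $G_{\psi\psi}\ge1$, there is exactly one with $\xi=0$, and we denote it by $(\psi_0(y),0)$.

Let $\bar y=14\pi/9-1/2\approx4.387$, so that $\psi_0(\bar y)=7\pi/6$. For $y$ near $\bar y$ we have $\sin\psi_0<0$. At $(\psi_0,0)$ we also have $G_{\psi\xi}=0$ and $G_{\xi\xi}=2+3\cos\psi_0<0$, so this stationary point is nondegenerate with index one.

Any other stationary point has $\cos\xi<1$, and hence

$$G_\psi(y,\psi_0,\xi)=3\sin\psi_0\,(\cos\xi-1)>0 .$$

It follows that $\psi<\psi_0$. Thus, for $y$ near $\bar y$, the point $(\psi_0,0)$ gives a strictly smaller value of $G_y$ than every other stationary point.

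For $0\le y\le1$, stationary points have $|\psi|\le3/2$ and so $\cos\psi>0$. This forces $\xi=0$ and $\psi=\psi_0(y)\le3y/4$. In particular, $G_y\ge y/4$.

Choose $\sigma$ so that

$$\hat\Phi(y)=\sigma y+\sin y+\epsilon(k-1)G_y(y,\psi_0(y),0)$$

vanishes at $\bar y$. As $\epsilon\to0$, we have $\sigma\to\sigma_0=-\sin\bar y/\bar y>0$. The function $\sin y/y$ has negative derivative up to the first positive root of $\tan y=y$, which is about $4.493$. So $\sigma_0y+\sin y$ is positive on $(0,\bar y)$ and has negative derivative at $\bar y$.

Fix a small interval about $\bar y$, and then take $\epsilon$ small. On that interval $\hat\Phi'<0$, which gives (U2) for $\hat U$. To verify (U1), use $\hat U_y\ge\hat\Phi$ on that interval, $G_y\ge y/4$ on $[0,1]$, and boundedness of $G_y$ at stationary points in between. Property (U3) holds because $V$ decreases across the right half of the interval by an amount bounded away from zero as $\epsilon\to0$, while $\hat U\ge V$ everywhere.

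Now restore the corridors. Let $E_0$ exceed the value of $\hat U$ at its critical point over $\bar y$ by $1$. Let $\Omega$ be the part of $\{U\le E_0\}$ in which all corridor line angles lie in $[-\pi/2,\pi/2]$. For large $L$, no such angle can reach $\pm\pi/2$, since that would cost energy $cL>E_0$. Thus $\Omega$ is a compact union of components. The inequality $1-\cos\alpha\ge\alpha^2/3$ for $|\alpha|\le\pi/2$ bounds $y$ and the cell angles on $\Omega$, uniformly in $L$.

Within this range of angles, $U$ is strictly convex in the intermediate nodes of each corridor. It is stationary with respect to them exactly when the $L$ line angles are equal. Eliminating those nodes replaces $c\Delta^2/2$ by $cL^2(1-\cos(\Delta/L))$, and it preserves nullities and negative indices of Hessians. The resulting potential converges to $\hat U$ in $C^2$ on bounded sets.

Near the origin and along the arc, the required properties persist by nondegeneracy and the implicit function theorem. Elsewhere they are strict inequalities on compact sets. They therefore hold for large $L$, with $y^*$ near $\bar y$. ∎

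*Proof of Theorem 4.* Let the designated machine have inertia $\mu$ and damping $\mu d$, with $d$ fixed. Let $M$ and $D$ be the fixed diagonal matrices of the other machines. Put $\omega=\dot y$, $\mathbf M=\operatorname{diag}(\mu,M)$ and $\mathbf D=\operatorname{diag}(\mu d,D)$. Then

$$\dot\omega=-d\omega-U_y/\mu,\qquad M\ddot z+D\dot z=-g.\tag{10}$$

The energy $E=\frac12\dot\delta^\top\mathbf M\dot\delta+U$ strictly decreases along nonconstant orbits. The set $\mathcal X=\{\delta\in\Omega,\ E\le E_0\}$ is compact and forward invariant, and its limit sets consist of equilibria.

*Step 1: the spectrum.* Let $x^u=(\delta^*,0)$. At $1/\mu=0$, the eigenvalues of (10) at $x^u$ are $0$, $-d$, and those of $M\ddot z+D\dot z+U_{zz}z=0$. For positive definite $M$ and $D$ and nonsingular symmetric $U_{zz}$, the last system is hyperbolic and has as many unstable eigenvalues as $U_{zz}$ has negative ones [14]. That number is $k-1$.

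The Schur complement of $U_{zz}$ in $U''(\delta^*)$ is $\Phi'(y^*)$. Expanding the characteristic equation therefore shows that the zero eigenvalue moves to

$$\lambda=-\frac{\Phi'(y^*)}{d\mu}+O(\mu^{-2})>0 .$$

For large $\mu$, the point $x^u$ is hyperbolic of type $k$, and its other unstable eigenvalues have real part greater than $3\lambda$. The slowest eigenvector $v$ is a positive multiple of $(h,\lambda h)$, where $h=(1,h_z)$ is bounded in $\mu$ and

$$(\lambda^2\mathbf M+\lambda\mathbf D+U''(\delta^*))h=0 .$$

*Step 2: a barrier.* Below, $c$ and $C$ are positive constants independent of $\mu$ and of the constant $\Gamma$ introduced shortly. Define

$$\ell=h^\top\big[\mathbf M\dot\delta+(\mathbf D+\lambda\mathbf M)(\delta-\delta^*)\big].$$

Direct differentiation gives

$$\dot\ell=\lambda h^\top\mathbf M\dot\delta-h^\top\nabla U=\lambda\ell+O(|\delta-\delta^*|^2).\tag{11}$$

Put $Q=\mu\omega^2+|\dot z|^2+|g|^2$, which is bounded on $\mathcal X$ uniformly in $\mu$. For a small fixed $c_0>0$, let

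$$\mathcal L=E-U(\delta^*)+c_0\,g^\top M\dot z .$$

Then, on $\mathcal X$,

$$\dot{\mathcal L}=-\mu d\omega^2-\dot z^\top D\dot z+c_0\big[(U_{zz}\dot z+U_{zy}\omega)^\top M\dot z-g^\top D\dot z-|g|^2\big]\le-cQ .$$

Set $H=\ell+\Gamma\mathcal L$, where $\Gamma$ is chosen large first and $\mu$ is then chosen large. Since $\omega=O(\mu^{-1/2})$ on $\mathcal X$,

$$H/\mu=(d+\lambda)(y-y^*)+O(\mu^{-1/2}).\tag{12}$$

Let $\mathcal O$ be a fixed small open neighborhood of $\delta^*$ in which $(y,g)$ are coordinates, and write $Y=|y-y^*|$. For states in $\mathcal X$ with $\delta\in\mathcal O$,

$$|\delta-\delta^*|^2+|\mathcal L|\le C(Y^2+Q).$$

The definition of $\ell$ then gives $\mu dY\le|H|+\mu|\omega|+C\Gamma(Y+\sqrt Q)$. For large $\mu$ this implies

$$Y\le C\big(|H|/\mu+\sqrt Q\big).\tag{13}$$

Using (11), (13) and $\lambda\Gamma\le1$, we obtain

$$\dot H\le\lambda H+C(Y^2+Q)-c\Gamma Q\le\lambda H+H^2-Q.\tag{14}$$

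By (13), $H=Q=0$ occurs only at $x^u$ in this region.

Next suppose $H=0$ and $\delta\notin\mathcal O$. By (12), $Y=O(\mu^{-1/2})$. The first identity in (11), together with $\lambda\mu=O(1)$, gives

$$\dot H\le-U_y+C|g|-c\Gamma|g|^2+C\mu^{-1/2}.$$

On the compact set $(\Omega\cap\{y=y^*\})\setminus\mathcal O$, property (U1) gives $U_y>0$ wherever $g=0$. For large $\Gamma$, the sum of the first three terms is therefore negative on that set. By continuity, $\dot H<0$ for large $\mu$.

We conclude that $\dot H<0$ at every point of $\mathcal X\cap\{H=0\}$ other than $x^u$.

*Step 3: the recovering half.* By Step 2 and the symmetry $x\mapsto-x$, the set

$$\mathcal T=\{x\in\mathcal X:\ H(x)\le0,\ H(-x)\le0\}$$

is forward invariant. By (12), its points have $|y|\le y^*+O(\mu^{-1/2})$. Property (U1), compactness, and the fact that $\delta^*$ is an isolated critical point show that its only equilibria, for large $\mu$, are $0$ and $\pm x^u$.

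A nonconstant orbit in $W^u$ has energy below $U(\delta^*)$, so it cannot converge to $\pm x^u$. If it meets $\mathcal T$, it therefore recovers. By (12), $H(-x)<0$ near $x^u$. It remains to show that the orbits in $W_-$ and $W^{uu}$ meet $\{H\le0\}$ near $x^u$.

We have $d\mathcal L(x^u)=0$, and $d\ell(v)$ is a positive multiple of $h^\top(2\lambda\mathbf M+\mathbf D)h>0$. Hence $H<0$ at all sufficiently negative times on each orbit in $W_-$.

Suppose that an orbit in $W^{uu}$ had $H>0$ at all sufficiently negative times. Then (14) would give $\dot H\le2\lambda H$ there, and hence $H(t)\ge c'e^{2\lambda t}$ for some $c'>0$. This contradicts the faster backward decay on $W^{uu}$. Thus $Z^u\subset W_+$.

*Step 4: a failing orbit.* At $1/\mu=0$, the arc in (U2), with zero velocities, is a compact normally hyperbolic arc of equilibria of (10). By Fenichel's theorem [15], it persists for large $\mu$ as a locally invariant curve at distance $O(1/\mu)$. This curve contains $x^u$. The flow on it is

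$$\dot y=\mu^{-1}\big(-\Phi(y)/d+o(1)\big),$$

where the error tends to zero in $C^1$. Since $\Phi'<0$, an orbit runs along the curve from $x^u$ to its right end, with kinetic energy $O(1/\mu)$.

By (U3), we can choose a regular value $E_1$ of $U$ that exceeds the final energy of this orbit segment and is less than the minimum of $U$ on $\Omega\cap\{y=y^*\}$. The orbit enters the interior of the compact set

$$\mathcal Y=\{x\in\mathcal X:\ y\ge y^*,\ E\le E_1\}.$$

Every positive-time map sends $\mathcal Y$ into its interior, and $0\notin\mathcal Y$. So $Z^u$ contains an interior point of the failing set, and $x^u$ is one-sided.

*Step 5: persistence.* Under a small $C^1$ perturbation, the spectral gaps persist and the local manifolds $W^u$ and $W^{uu}$ move continuously. The intersection of $W^{uu}\cup W_-$ with a small exit sphere is a compact subset of the region of attraction, so its perturbed counterpart also recovers. The time-one map still sends $\mathcal Y$ into its interior, and the perturbed unstable manifold still enters that interior. These conditions give all the stated properties. ∎

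## VI. Conclusion

The closest failure of a parameterized system can be controlled by an equilibrium of any type, for an open set of nominal values and an open set of vector fields. Under the stated spectral and transversality assumptions, a controlling equilibrium of higher type accounts for a positive measure of nominal values exactly when it is one-sided or its whole punctured unstable manifold recovers. In the one-sided case the mode of instability is the slowest unstable eigenvector, and Jacobian averaging along the shortest segment computes it.

The results concern exact trajectories and controlling equilibria. They do not cover numerical integration error or controlling periodic orbits. The networks of Theorem 4 use long corridors and one very large machine, and whether one-sided equilibria occur in standard benchmark grids remains open.

## References

[1] J. Wang and M. W. Fisher, "Computing modes of instability of parameterized nonlinear systems for vulnerability assessment," arXiv:2503.12298, 2025.

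[2] M. W. Fisher, "Computing safety margins of parameterized nonlinear systems for vulnerability assessment via trajectory sensitivities," arXiv:2501.07498, 2025.

[3] H.-D. Chiang, M. W. Hirsch, and F. F. Wu, "Stability regions of nonlinear autonomous dynamical systems," *IEEE Trans. Autom. Control*, vol. 33, pp. 16–27, 1988.

[4] M. W. Fisher and I. A. Hiskens, "Stability of the nonwandering set in the region of attraction boundary under perturbations with application to vulnerability assessment," *SIAM J. Appl. Dyn. Syst.*, vol. 22, pp. 3390–3430, 2023.

[5] H.-D. Chiang and J. S. Thorp, "The closest unstable equilibrium point method for power system dynamic security assessment," *IEEE Trans. Circuits Syst.*, vol. 36, pp. 1187–1200, 1989.

[6] S. Wu, C. Zhang, A. Zhu, Y. Liu, J. Lin, and Y. Tang, "Calculating domain of attraction boundary of power systems based on the gentlest ascent dynamics," arXiv:2605.04197, 2026.

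[7] L. Halekotte and U. Feudel, "Minimal fatal shocks in multistable complex networks," *Sci. Rep.*, vol. 10, art. 11783, 2020.

[8] C. Leclercq and J. King, "Landing on the edge: minimal seeds and their sensitivity to parameters," arXiv:2612.43544.

[9] N. R. Lebovitz, "Shear-flow transition: the basin boundary," arXiv:0904.2764, 2009.

[10] O. Podvigina and P. Ashwin, "On local attraction properties and a stability index for heteroclinic connections," *Nonlinearity*, vol. 24, pp. 887–929, 2011.

[11] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

[12] B. Deng, "The Šil'nikov problem, exponential expansion, strong λ-lemma, C¹-linearization, and homoclinic bifurcation," *J. Differential Equations*, vol. 79, pp. 189–231, 1989.

[13] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

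[14] E. E. Zajac, "The Kelvin–Tait–Chetaev theorem and extensions," *J. Astronaut. Sci.*, vol. 11, pp. 46–49, 1964.

[15] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[16] M. M. Peixoto, "Structural stability on two-dimensional manifolds," *Topology*, vol. 1, pp. 101–120, 1962.
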